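# Bayesian Variable Selection Using the Hyper Product Inverse Moment Prior for Separable Data in Ultrahigh-Dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hyper product inverse moment prior is used because it vanishes at zero and has heavy tails. We show that in logistic regression with a strong signal, the second property cancels the first. We assume Gaussian covariates with well-conditioned covariance and a fixed true model of size $d$. For prior order $r$, gamma hyperprior shape $a$ and true coefficient norm $\gamma\to\infty$, the Bayes factor of a fixed overfitted model has exact order $(1+n/\gamma)^{-a-rd/2}$. It therefore does not tend to zero when the true covariates separate the classes. For such data, and models of size at most $K$ with $K\log p=o(n)$, we find the exact order of the posterior odds against the true model. The formula covers every hyperprior that gives a proper posterior and is not exponentially concentrated at zero. Under the uniform model prior, none of them is consistent if $p\ge n$ and $K\to\infty$. The median probability model remains consistent if $K\le p^{1-\delta}$ for some $\delta>0$. With a flat intercept these results need $rd>1$, and otherwise the posterior does not exist for separated data.

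*Keywords:* Nonlocal prior; Complete separation; Bayesian variable selection; Ultrahigh dimension.
*JEL Classification:* C11, C25, C52.

## 1 Introduction

In classification studies with thousands of covariates, a few covariates often separate the two classes without error. One would expect this to be the easiest case for variable selection, since the labels then contain no noise.

Nonlocal priors were introduced in [10] to speed up the rejection of spurious covariates. For linear models with $p\le n$, [11] proved that the product moment (pMOM) and product inverse moment (piMOM) priors give the true model posterior probability tending to one. For $p\gg n$, [19] proved this for piMOM with a growing scale and a uniform prior on small models.

For generalized linear models, [17] applied piMOM to binary genomic outcomes, and [21] put hyperpriors on the scales of both priors. Hosseinpour Samim Mamaghani and Eskandari [8] carried the hyper product inverse moment (hpiMOM) prior to $p\gg n$. They chose it for its fast decay at zero and its Cauchy-like tails, and applied it to the leukemia data of [7]. Further consistency theorems for high-dimensional generalized linear models appear in [1], [13] and [14]. These theorems rest on a quadratic expansion of the likelihood at a finite coefficient vector, so they do not cover separated data.

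Bayesian work on separation has mainly concerned estimation at a fixed sample size. Cauchy priors were recommended in [5], and the existence of posterior moments was studied in [6] and [22]. Frequentist estimation rates for strong signals are given in [9] and [12]. The closest selection phenomena we know are the information paradox [16] and the conditional Lindley paradox [20] in linear models. Both favor models that are too small, whereas the effect found here favors models that are too large.

We ask whether a signal can be too strong for the hpiMOM prior, and the answer is yes. Polynomial tails let separated data push the true coefficients to size $n$. Only a bounded number of observations then have fitted probabilities away from 0 and 1. A spurious coefficient of size one barely changes the likelihood, although it lies well outside the region where the prior vanishes.

Our first goal is to measure this effect with matching upper and lower bounds, which give a necessary and sufficient condition for consistency. Our second goal is to find which posterior summaries still recover the true model. We know of no earlier rates for Bayes factors under separation. Our upper bounds use the annealed calculation familiar from perceptron learning [18].

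Section 2 gives the model and Section 3 the main theorems. Section 4 treats the choice of a single model, Section 5 the leukemia data, and Section 6 concludes. All proofs are in the Appendix.

## 2 Problem modeling

### 2.1 Methodology

Let $x_i\in\mathbb R^p$, $y_i\in\{-1,1\}$ and $F(z)=1/(1+e^{-z})$. The likelihood is
$$L=\prod_{i=1}^nF(y_i\eta_i),\qquad \eta_i=\beta_0+x_i^\top\beta .$$
We set $\iota=1$ if the intercept has a flat prior, as in Section 2 of [8]. We set $\iota=0$ if there is no intercept, as in Section 3 of [8].

Under a model $k\subseteq\{1,\dots,p\}$, we have $\beta_j=0$ for $j\notin k$ and $\beta_j=\sigma\xi_j$ for $j\in k$. The $\xi_j$ are independent with density
$$g(x)=\frac{|x|^{-r-1}e^{-1/x^2}}{\Gamma(r/2)},\qquad r>0\text{ fixed}.$$
The scale $\sigma=\sqrt\tau$ is independent of them and has law $G$ on $(0,\infty)$. A point mass $G$ gives piMOM. The choice $\tau\sim\mathrm{Gamma}(a,b)$, with fixed shape and rate, gives hpiMOM. We use this product form without rescaling by the Fisher information.

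Write $\Pi_k$ for the prior of $(\sigma,\beta_0,\beta)$ under $k$. Then $m_k=\int L\,d\Pi_k$ and $\pi(k\mid y)\propto\pi(k)m_k$. On the models with $|k|\le K$, the *uniform* prior is $\pi(k)\propto1$ and the *beta-binomial* prior is $\pi(k)\propto\binom p{|k|}^{-1}$. The first is used in [8], which proposes beta-binomial priors for future study.

## 3 Theoretical properties

We write $X_n\asymp_P b_n$ if both $X_n/b_n$ and $b_n/X_n$ are bounded in probability.

**Condition (A1):** The $x_i$ are independent $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$ for a fixed $\Lambda$.

This includes the isotropic and autoregressive designs simulated in [8].

**Condition (A2):** Let $u$ be a fixed unit vector with support $t$, where $|t|=d\ge1$. Let $u_0$ be fixed, with $u_0=0$ if $\iota=0$. The observations are independent, and
$$P(y_i=1\mid x_i)=F(\gamma U_i),\qquad U_i=u_0+u^\top x_i,\qquad \gamma=\gamma_n\to\infty .$$
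The value $\gamma=\infty$ is allowed and means $y_i=\operatorname{sgn}U_i$.

We call $\gamma=\infty$ the separated case. Results for it also hold when $\gamma/n\to\infty$, because all labels then equal $\operatorname{sgn}U_i$ with probability tending to one. This range lies outside the conditions of [8].

**Condition (A3):** We have $d<K\le p$ and $K\log p=o(n)$. The model prior depends only on $|k|$, vanishes for $|k|>K$, and satisfies $\min_{|k|\le K}\pi(k)\ge e^{-o(n)}$.

Both model priors above qualify. So does the bound $K=(n/\log p)^\alpha$, $0<\alpha<1$, of [8] whenever $\log p=o(n)$ and $p\ge n$.

**Condition (A4):** We have $\kappa:=rd-\iota>0$. The hyperprior $G$ may depend on $n$. It satisfies $E\sigma^\iota<\infty$ and $H(1)\ge e^{-o(n)}$, where
$$H(x)=E\big[\sigma^\iota\min(\sigma,x)^\kappa\big].$$

The bound on $H(1)$ only excludes exponentially small scales. Our first theorem, which uses none of the conditions, shows that the other two requirements are necessary. Put
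$$\Delta(\beta)=\min_{y_i=1}x_i^\top\beta-\max_{y_i=-1}x_i^\top\beta .$$
A set of covariates *separates* if $\Delta(\beta)>0$ for some $\beta$ supported on it.

**Theorem 1 (Existence).** *Let $\iota=1$, and fix any data in which both labels occur. If $k$ does not separate, then $m_k<\infty$. Otherwise let $s_*$ be the smallest size of a separating subset of $k$. Then $m_k<\infty$ if and only if $rs_*>1$ and $E\sigma<\infty$.*

The next theorem describes how the penalty fades as the signal grows.

**Theorem 2 (Loss of the penalty).** *Assume (A1), (A2) and $rd>\iota$, and use the hpiMOM prior. For every fixed $k\supsetneq t$,*
$$\frac{m_k}{m_t}\asymp_P\Big(1+\frac n\gamma\Big)^{-a-rd/2}.$$
*In particular, this Bayes factor tends to zero in probability if and only if $\gamma=o(n)$.*

For the whole model space, let $\omega_s$ be the total prior probability of the supersets of $t$ of size $d+s$, divided by $\pi(t)$. Thus $\omega_s=\binom{p-d}s$ for the uniform prior and $\omega_s=\binom{d+s}d$ for the beta-binomial prior. Put
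$$A_s=s^{1/r}\ \ (r<2),\qquad A_s=\sqrt{s\log(es)}\ \ (r=2),\qquad A_s=\sqrt s\ \ (r>2).$$

**Theorem 3 (Posterior odds).** *Assume (A1)–(A4) and $\gamma=\infty$. The posterior exists with probability tending to one, and*
$$\frac{1-\pi(t\mid y)}{\pi(t\mid y)}\asymp_P Q_n:=\sum_{s=1}^{K-d}\omega_s\,\frac{H(1/A_s)}{H(n)} .$$
*Hence $\pi(t\mid y)\xrightarrow{P}1$ if and only if $Q_n\to0$.*

**Corollary.** *Under the assumptions of Theorem 3:*

1. *If $p$ and the priors are fixed, consistency holds if and only if $E\tau^{rd/2}=\infty$. It fails for every gamma hyperprior and every fixed $\tau$.*
2. *Under the uniform prior with $K\to\infty$ and $p\ge n^\delta$ for some $\delta>0$, we have $\pi(t\mid y)\xrightarrow{P}0$ for every sequence of hyperpriors satisfying (A4).*
3. *Under the beta-binomial prior with $r<2$ and a deterministic $\tau_n\ge1$, consistency holds if and only if $K^{1+\iota/r}=o(\min(\sqrt{\tau_n},n)^\kappa)$.*

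Part 2 includes growing scales like those of [19]. Part 3 shows that the beta-binomial prior can work with a large scale. With the gamma hyperprior it fails, and the failure has a limit law.

**Theorem 4 (Model size).** *Assume (A1)–(A4), $\gamma=\infty$, $\Sigma=I$, $r\le2$ and $K\to\infty$. Use the beta-binomial prior and a fixed $G$ with $E\sigma^{rd}<\infty$. For each $x\in(0,1]$,*
$$\pi(|k|\le xK\mid y)\xrightarrow{P}x^{1+\iota/r}.$$

Without an intercept, $|k|/K$ thus has the same limit law under the posterior as under the prior.

The other prior of [21] behaves in the opposite way. Under this hyper-pMOM prior, the coefficients given $\tau$ are independent with density proportional to $\beta^{2r}e^{-\beta^2/2\tau}$, and $\tau$ is inverse gamma with shape $a$ and scale $b$.

**Proposition (Comparison with the moment prior).** *Assume (A1), (A2), $\gamma=\infty$ and $2a>\iota$, and use the hyper-pMOM prior. For fixed $k\supseteq t$ of size $d+s$, we have $m_k/m_t\asymp_Pn^{-(2r+1)s}$.*

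This is the square of the usual pMOM rate $n^{-(r+1/2)s}$. Separation therefore reverses the ranking of the two priors that motivates [8].

## 4 Computational Strategy

The stochastic search of [8] looks for the highest posterior probability model. One can instead report the median probability model, which keeps the covariates whose inclusion probability exceeds $1/2$. Put $\theta=(r+1)d-1$.

**Theorem 5 (The selected model).** *Assume (A1)–(A4), $\gamma=\infty$ and $p\to\infty$.*

1. *If $K(\log p)^\theta=o(p)$, then $\max_j|\pi(j\in k\mid y)-1\{j\in t\}|\xrightarrow{P}0$. The median probability model is then consistent.*
2. *If $\Sigma=I$ and $G$ is fixed with $E\sigma^{rd}<\infty$, then*
$$\max_{j\notin t}\frac{m_{t\cup\{j\}}}{m_t}=(\log p)^{\theta+o_P(1)}.$$
*Under the uniform prior, the highest probability model then strictly contains $t$ with probability tending to one.*
3. *Under the beta-binomial prior with $K\le p/2$, the highest probability model equals $t$ with probability tending to one.*

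These statements concern the exact posterior, not its Laplace approximation.

## 5 The leukemia data

Li and Yang [15] report that one gene, zyxin (number 4847), separates the 38 training samples of [7]. By Theorem 1, with a flat intercept and $r\le1$, every model containing this gene has infinite marginal likelihood. This includes the Cauchy-like order $r=1$. A Laplace approximation at a mode cannot reveal the divergence. We have not checked whether the separation survives the preprocessing described in [8].

## 6 Conclusion

For separated data under our conditions, the hpiMOM prior accumulates no evidence against a fixed set of spurious covariates. No hyperprior satisfying (A4) restores consistency under the uniform model prior when $p\ge n$ and $K\to\infty$.

The cause is the tails. Lemmas 1–3 below hold for any bounded density with $g(x)\asymp|x|^{-r-1}$ at infinity. Independent Cauchy or Student priors with fixed scale and $rd>\iota$ therefore also give $m_k/m_t\asymp_P1$ for fixed $k\supsetneq t$ when $\gamma=\infty$. Growing true models and non-Gaussian designs are not covered here.

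## 7 Appendix

Put $\nu=rd$ and $D=d-1+\iota$, so that $\theta=\kappa+D=\nu+d-1$. Positive constants $c,C$ may depend on $r,u,u_0,\Lambda$. They depend on a prior or a model only where it is declared fixed.

### Proof of Theorem 1

For fixed $\beta$, the margin $\mu(\beta_0)=\min_iy_i\eta_i$ is a tent function with slopes $\pm1$ and maximum $\Delta(\beta)/2$. We have $L\le\min(1,e^\mu)$, and $L\ge2^{-n}$ where $\mu\ge0$. Hence
$$2^{-n}\Delta_+\le\int L\,d\beta_0\le\Delta_++2 .$$
This settles the nonseparating case. In the separating case, homogeneity shows that $m_k<\infty$ if and only if $E\sigma\cdot E\Delta_+(\xi)<\infty$.

Keeping only the $s_*-1$ entries of $\xi$ that are largest in absolute value gives $\Delta\le0$. Since $\Delta$ is Lipschitz, $\Delta(\xi)$ is at most a constant times the $s_*$th largest $|\xi_j|$. Thus $P(\Delta(\xi)>x)=O(x^{-rs_*})$.

Conversely, let $\beta^\circ$ separate with $s_*$ nonzero entries. For small $\delta$, the event $\|\xi-x\beta^\circ\|_\infty\le\delta x$ implies $\Delta(\xi)\ge x\Delta(\beta^\circ)/2$. Its probability has order $x^{-rs_*}$. So $E\Delta_+(\xi)$ is positive, and it is finite exactly when $rs_*>1$. ∎

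### Four lemmas

Write $\eta=RU+v^\top V$, where
$$R=u^\top\beta,\qquad v=(\beta_0-Ru_0,\ \beta-Ru),\qquad V=(1,\ x-(u^\top x)u).$$
The first entries of $v$ and $V$ are omitted if $\iota=0$.

For $k\supseteq t$, split $v=(h,\beta_e)$ with $e=k\setminus t$, and put $\rho=\|\beta_e\|$. The vector $h$ ranges over a space of dimension $D$, and $V^t$ denotes the matching part of $V$. The map $(\beta_0,\beta_t)\mapsto(R,h)$ preserves Lebesgue measure.

For a small fixed $\epsilon>0$, let
$$\mathcal C=\{1+\|v\|\le\epsilon R\},\qquad Z_k=\int_{\mathcal C}L\,d\Pi_k .$$
On $\mathcal C$ we have $|\beta_j|\asymp R$ for all $j\in t$. In particular, $Z_k=0$ unless $k\supseteq t$.

**Lemma 1.** *Let $q=EF(-\eta\operatorname{sgn}U)$. Then $q\asymp(1+\|v\|)/R$ on $\mathcal C$, and $q\ge c$ off $\mathcal C$.*

*Proof.* Let $\zeta$ be an independent standard logistic variable. Then $q$ is the probability that $\eta+\zeta$ and $U$ have different signs.

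Write $v^\top V=\lambda U+T$, with $T$ Gaussian (possibly constant) and independent of $U$. Here $|\lambda|\le C\|v\|$. If $v=(v_0,\tilde v)$, then $\tilde v\perp u$, so
$$ET^2\asymp(v_0-\lambda u_0)^2+\|\tilde v\|^2+\lambda^2\asymp\|v\|^2 .$$
For $Y=T+\zeta$ this gives $E|Y|\le C(1+\|v\|)$. The Paley–Zygmund inequality gives $P(|Y|\ge c(1+\|v\|))\ge c$.

If $R+\lambda\le0$, the signs differ whenever $UY<0$, so $q\ge c$. Otherwise they differ exactly when $U$ lies between $0$ and $-Y/(R+\lambda)$. The density of $U$ is bounded above, and bounded below on $[-1,1]$. Therefore
$$q\asymp\min\{1,(1+\|v\|)/(R+\lambda)\}.$$
Finally, $R+\lambda\asymp R$ on $\mathcal C$, and $R+\lambda\le C(1+\|v\|)$ off $\mathcal C$. ∎

Since $P(y\ne\operatorname{sgn}U)=EF(-\gamma|U|)\le C/\gamma$, independence gives
$$EL\le e^{-nq+Cn/\gamma},\qquad\text{and}\qquad EL=(1-q)^n\ \text{ if }\gamma=\infty. \tag{1}$$

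**Lemma 2.** *Assume (A1), (A2) and $K\log p=o(n)$. With probability tending to one, $\int_{\mathcal C^c}L\,d\Pi_k\le e^{-cn}$ for all $|k|\le K$. This holds for any proper priors on the slopes.*

*Proof.* The sets $\{(x,y):y(\beta_0+x^\top\beta)<0\}$ with $\|\beta\|_0\le K$ have shatter coefficient
$$\mathcal S_n\le\binom pK\Big(\frac{en}{K+1}\Big)^{K+1}=e^{o(n)}.$$
The Vapnik–Chervonenkis inequality [2, Theorem 12.5] bounds the probability of a uniform empirical deviation above $\delta$ by $8\mathcal S_ne^{-n\delta^2/32}$.

The function $F(-y\eta)=P_\zeta(y(\eta+\zeta)<0)$ is a mixture of indicators of these sets. By Lemma 1, with probability tending to one, $\sum_iF(-y_i\eta_i)\ge cn$ everywhere off $\mathcal C$. There we have $L\le e^{-cn}$, which suffices if $\iota=0$.

The same inequality forces $\mu=\min_iy_i\eta_i\le C$. If $\iota=1$, use $L\le e^{-cn/2}e^{\mu/2}$. Both labels occur with probability tending to one, so $\mu$ is a tent function and $\int_{\mu\le C}e^{\mu/2}d\beta_0\le4e^{C/2}$. ∎

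For a fixed model we apply Lemma 2 to its covariates alone. Now define
$$S_s=(\xi_1^2+\dots+\xi_s^2)^{1/2},\qquad w_s=E\big[\sigma^\nu(1+\sigma S_s+\sigma/n)^{-\kappa}\big],$$
with $S_0=0$. Under (A4), $w_s\le w_0<\infty$.

**Lemma 3.** *Assume (A1), (A2), (A4) and $\gamma=\infty$.*

*(a) For $k\supseteq t$ and $\ell\ge1$, $(EZ_k^\ell)^{1/\ell}\le C\ell^\theta n^{-\theta}w_{|k|-d}$.*

*(b) For deterministic weights $c_k\ge0$ on the supersets of $t$, not all zero and possibly depending on $n$,*
$$\sum_kc_kZ_k\asymp_Pn^{-\theta}\sum_kc_kw_{|k|-d}.$$

*Proof.* Put $n'=n/\ell$. Since $L\le1$, (1) gives, on $\mathcal C$,
$$(EL^\ell)^{1/\ell}\le\exp\{-cn'(1+\|h\|+\rho)/R\}. \tag{2}$$
Given $\sigma$, the density of $\beta_t$ on $\mathcal C$ is at most $C\sigma^\nu(R+\sigma)^{-\nu-d}$. Integrate (2) against it, first in $h$. The result is at most
$$C\sigma^\nu n'^{-D}\int_0^\infty(R+\sigma)^{-\kappa-1}e^{-cn'(1+\rho)/R}\,dR\le C\sigma^\nu n'^{-D}\{n'(1+\rho)+\sigma\}^{-\kappa}.$$
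Averaging over $(\sigma,\rho)$ and applying Minkowski's inequality proves (a). Markov's inequality then gives the upper bound in (b).

For the lower bound, put $B=1+\rho+\sigma/n$. For large $M$, consider the region
$$MnB\le R\le2MnB,\qquad\|h\|\le B .$$
It lies in $\mathcal C$, and on it $E(1-L)\le nq\le C/M$. The conditional density of $\beta_t$ there has order $\sigma^\nu R^{-\nu-d}$. The region therefore has $\Pi_k$-mass of order $(Mn)^{-\theta}w_{|k|-d}$.

Average $L$ under the normalized restriction of $\sum_kc_k\Pi_k$ to this region. By Markov's inequality, the average is at least $1/2$ with probability at least $1-2C/M$. ∎

**Lemma 4.** *The ratio $S_s/A_s$ converges in law to a positive finite variable, and $\sup_{s\ge1}E(A_s/S_s)^{2j}<\infty$ for each $j>0$. Moreover, $w_0\asymp H(n)$ and $w_s\asymp H(1/A_s)$, uniformly in $s\ge1$, $n$ and $G$.*

*Proof.* We have $P(\xi_1^2>x)\sim cx^{-r/2}$. The convergence is thus the one-sided stable limit theorem for $r<2$, and the weak law of large numbers with normalization $A_s^2$ for $r\ge2$ [3].

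With $\varphi(z)=Ee^{-z\xi_1^2}$,
$$\Gamma(j)E(A_s/S_s)^{2j}=\int_0^\infty z^{j-1}\varphi(z/A_s^2)^s\,dz .$$
On $(0,1]$, the order of $1-\varphi(x)$ is $x^{r/2}$, $x\log(e/x)$ or $x$ in the three cases. Hence $\varphi(z/A_s^2)^s\le\exp(-cz^{\min(r,1)/2})$ for $1\le z\le A_s^2$. The range $z>A_s^2$ contributes at most $\Gamma(j)A_s^{2j}\varphi(1)^{s-1}E|\xi_1|^{-2j}$, which is bounded in $s$.

Finally, $w_s\asymp EH(1/(S_s+1/n))$, and
$$H(x)\le H(x')\le(x'/x)^\kappa H(x)\qquad(x\le x'). \tag{3}$$
The negative moments give the upper bound on $w_s$. Tightness of $S_s/A_s$ gives the lower bound. ∎

### Proof of Theorem 2

Put $N=n/\gamma$ and $a'=a+\nu/2$. By passing to subsequences, we may assume that $N$ has a limit in $[0,\infty]$. If the limit is zero, we may take $\gamma=\infty$. Lemmas 2 and 3 then give the claim, because $w_s\asymp1$ for fixed $s$.

Suppose now that $N\ge c$, and let $L^*$ be the likelihood at the truth. For each fixed $k\supseteq t$ we show
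$$m_k\asymp_PL^*P_k,\qquad P_k=\gamma^{-\theta}N^{-(D+1)/2-a'1\{k\ne t\}}. \tag{4}$$

The marginal prior density is proportional to
$$\prod_{j\in k}|\beta_j|^{-r-1}\Big(b+\sum_{j\in k}\beta_j^{-2}\Big)^{-a-r|k|/2}.$$
On $\mathcal C$ it has order $R^{-\nu-d}f(\beta_e)$, where $f$ is the hpiMOM density with shape $a'$. The factor $f$ is absent if $k=t$. By Lemma 4, $P_f(\rho\le x)\asymp\min(1,x^{2a'})$.

Restrict $V$ to model $k$, and put $\vartheta=(R/\gamma-1,v)$ and $z=(\gamma U,V)$. Then $\eta=\gamma U+\vartheta^\top z$. The joint density of $U$ and the nonconstant part of $V$ is at most $Ce^{-c\|V\|^2}$, so
$$nE\big[\|z\|^2e^{-\gamma|U|/2+\|V\|}\big]\le CN. \tag{5}$$

*Lower bound.* Since $F'(x)\le e^{-|x|}$, (5) gives $E\log(L^*/L)\le CN\|\vartheta\|^2$ for $\|\vartheta\|\le1/2$. Also $E(L/L^*)=1$. Thus $E|\log(L/L^*)|\le C$ on a ball $\|\vartheta\|\le cN^{-1/2}$. This ball has prior mass of order $P_k$, and Jensen's inequality gives the lower bound in (4).

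*Upper bound.* The mean and variance of $-\log L^*$ are $O(N)$. If $N$ is bounded, then $1/L^*=O_P(1)$. In that case (1), the integral in Lemma 3 and Lemma 2 give $m_k=O_P(n^{-\theta})$, as required.

Let $N\to\infty$. Then $L^*\ge e^{-CN}$ with probability tending to one. As $N=o(n)$, Lemma 2 makes $\mathcal C^c$ negligible. On $\mathcal C\cap\{R\le\gamma/M\}$, (1) gives $EL\le e^{CN-cMN}e^{-nq/2}$. This region contributes $O_P(n^{-\theta}e^{CN-cMN})$, which is $o_P(L^*P_k)$ for a large fixed $M$.

On the rest of $\mathcal C$, the prior density of $\vartheta$ is at most $C\gamma^{-\theta}f(\beta_e)$. By (5), the score at $\vartheta=0$ is $O_P(\sqrt N)$. For $\|\vartheta\|\le1$, the negative Hessian of $\log L$ dominates
$$c\sum_iz_iz_i^\top1\{\|z_i\|\le C\}.$$
The nonconstant coordinates of $z$ have density at least $c/\gamma$ on the unit cube. This matrix therefore has mean at least $cNI$, and its entries have variance $O(N)$. By concavity, with probability tending to one and for all $\vartheta$,
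$$\log(L/L^*)\le O_P(\sqrt N)\|\vartheta\|-cN\min(\|\vartheta\|^2,\|\vartheta\|)\le O_P(1)-\sqrt N\|\vartheta\| .$$
Integrating against $C\gamma^{-\theta}f(\beta_e)$ proves (4). ∎

### Proof of Theorem 3 and the Corollary

Lemmas 3 and 4 give
$$Z_t\asymp_Pn^{-\theta}H(n),\qquad\sum_{k\ne t}\frac{\pi(k)}{\pi(t)}Z_k\asymp_Pn^{-\theta}\sum_{s=1}^{K-d}\omega_sH(1/A_s).$$
By (A3), (A4) and (3), both right sides are at least $e^{-o(n)}$. The remainders in Lemma 2 total at most $e^{-cn}/\pi(t)$, so they are negligible. This proves the theorem.

For part 1 of the Corollary, $H(n)$ increases to $E\sigma^\nu$. For part 2, (3) gives $Q_n\ge\binom{p-d}s(nA_s)^{-\kappa}$, and we take a fixed $s>\kappa/\delta$. For part 3, $H(1/A_s)/H(n)=\{A_s\min(\sqrt{\tau_n},n)\}^{-\kappa}$ and $\omega_sA_s^{-\kappa}\asymp s^{\iota/r}$. ∎

### Proof of Theorem 4

Put
$$T(x)=\sum_{|k|\le xK}\frac{\pi(k)}{\pi(t)}Z_k,\qquad b_n(x)=n^{-\theta}\sum_{1\le s\le xK-d}\omega_sA_s^{-\kappa}.$$
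The summand $\omega_sA_s^{-\kappa}$ is regularly varying with index $\iota/r$. Hence the sum diverges and $b_n(x)/b_n(1)\to x^{1+\iota/r}$.

Here $w_0\asymp1$ and $w_s\asymp A_s^{-\kappa}$, so $T(1)\asymp_Pb_n(1)$. By Lemma 2, it suffices to find a constant $c_*$ and variables $J_n$, not depending on $x$, such that
$$T(x)=b_n(x)\{c_*J_n+o_P(1)\}. \tag{6}$$

*Step 1: averaging over the spurious covariates.* Let $\mathcal F$ be generated by the labels and the covariates in $t$. Take two parameter values whose spurious parts have cosine $\chi$, with $\chi=0$ if either part vanishes. Given $\mathcal F$, their likelihoods $L,L'$ are functions of standard Gaussian vectors with cross-covariance $\chi I_n$.

Gebelein's inequality [4], which holds in any dimension by Hermite expansion, says that such functions have correlation at most $|\chi|$ in absolute value. Thus
$$E|\operatorname{Cov}(L,L'\mid\mathcal F)|\le|\chi|(EL^2)^{1/2}(EL'^2)^{1/2}.$$
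The prior, the set $\mathcal C$ and the bound (2) are invariant under signed permutations of the coordinates outside $t$. The average of $\chi^2$ over these permutations is at most $1/(p-d)$. Integrating as in Lemma 3 gives
$$E\operatorname{Var}(T(x)\mid\mathcal F)\le C(p-d)^{-1/2}b_n(1)^2 .$$
Since $p\to\infty$, we may replace $T(x)$ by its conditional mean.

*Step 2: the conditional mean.* Let $k\supsetneq t$ have size $d+s$. Substituting $R=n\rho z$ and $h=\rho h'$ gives
$$E(Z_k\mid\mathcal F)=n^{-\theta}E_{\sigma,S_s}\big[\sigma^\iota S_s^{-\kappa}J_n(\sigma,\sigma S_s)\big],$$
where
$$J_n(\sigma,\rho)=\iint1_{\mathcal C}\,\psi\prod_iF_\rho\big(y_i(nzU_i+h'^\top V_i^t)\big)\,dz\,dh'.$$
Here $\psi=\sigma^{-\nu}(n\rho)^{\nu+d}\prod_{j\in t}\sigma^{-1}g(\beta_j/\sigma)$. The function $F_\rho$ is the distribution function of a standard normal variable plus an independent $\zeta/\rho$.

Define $J_n$ by three replacements in this integral:

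- $F_\rho$ becomes the normal distribution function $\Phi$;
- $\mathcal C$ becomes its limit $\{(1+\|h'\|^2)^{1/2}<\epsilon nz\}$ as $\rho\to\infty$;
- $\psi$ becomes $\psi_\infty=z^{-\nu-d}\,\Gamma(r/2)^{-d}\prod_{j\in t}|u_j|^{-r-1}$.

By (2), and by letting $\rho\to\infty$ in it, both integrands have expectation at most $Cz^{-\nu-d}e^{-c(1+\|h'\|)/z}$. This function is integrable because $\kappa>0$.

Fix a compact set of $(z,h')$ with $z>0$, and let $\rho\ge\max(1,\sigma)$. As $n\to\infty$, both indicators are eventually one and $\psi\to\psi_\infty$ uniformly. The variable $nzU_i+h'^\top V_i^t$ has density at most $C/(nz)$, and $|F_\rho-\Phi|$ is even. The two products therefore differ in $L^1$ by at most
$$\frac Cz\int|F_\rho-\Phi|\le\frac C{z\rho}.$$
So $E|J_n(\sigma,\rho)-J_n|$ is uniformly bounded, and it tends to zero as $n,\rho\to\infty$ with $\rho\ge\sigma$.

By Lemma 4, $S_s\to\infty$ in probability. The variables $\sigma^\iota(A_s/S_s)^\kappa$ are uniformly integrable, and their means tend to some $c_*>0$. Hence
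$$E\big|n^\theta A_s^\kappa E(Z_k\mid\mathcal F)-c_*J_n\big|\to0\qquad(n,s\to\infty).$$
Bounded values of $s$ contribute $o_P(b_n(1))$, so summation proves (6). ∎

### Proof of the Proposition

The prior density is proportional to $\prod_{j\in k}\beta_j^{2r}\,(b+\|\beta\|^2/2)^{-a-(r+1/2)|k|}$. On $\mathcal C$ it has order $R^{-2a-d-(2r+1)s}\prod_{j\in e}\beta_j^{2r}$. Integrating (2) with $\ell=1$ and $R=nz$ gives
$$EZ_k\le Cn^{1-2a-d-(2r+1)s}\int_0^\infty z^{\iota-1-2a}e^{-c/z}\,dz ,$$
and the integral is finite.

For fixed large $M$, the region $Mn\le R\le2Mn$, $\|v\|\le1$ has prior mass of the same order in $n$. On it $E(1-L)\le C/M$. Arguing as in Lemma 3 and using Lemma 2, we get $m_k\asymp_Pn^{1-2a-d-(2r+1)s}$. Dividing by the case $s=0$ finishes the proof. ∎

### Proof of Theorem 5

Put $\ell=\log p$. As in Theorem 3, the contributions from $\mathcal C^c$ are negligible. These include all models that do not contain $t$.

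*Part 1.* For $j\notin t$, let $T_j=\sum_{k\ni j}\pi(k)Z_k/\pi(t)$. A fraction $s/(p-d)$ of the supersets of size $d+s$ contain $j$. Lemma 3(a) and Minkowski's inequality give
$$E\max_jT_j\le p^{1/\ell}\max_j(ET_j^\ell)^{1/\ell}\le\frac{CK\ell^\theta}{p}\,n^{-\theta}\sum_{s=0}^{K-d}\omega_sw_s .$$
By Lemma 3(b), the normalizing sum has order $n^{-\theta}\sum_s\omega_sw_s$. The claim follows.

*Part 2.* We have $m_t\asymp_Pn^{-\theta}$. The same maximal inequality gives $\max_jZ_{t\cup\{j\}}=O_P(\ell^\theta n^{-\theta})$.

For the lower bound, fix $\delta\in(0,1/4)$ and put
$$N=\ell^{1-4\delta},\qquad B=\ell^\delta,\qquad a_i=n|U_i|/N,\qquad I=\{i:a_i\le B\}.$$
Then $E|I|\le CNB$ and $E\sum_ie^{-a_i/2+\|V_i^t\|}\le CN$. So, with probability tending to one,
$$|I|\le NB\ell^{\delta/2},\qquad\sum_ie^{-a_i/2+\|V_i^t\|}\le\ell. \tag{7}$$

Let $\mathcal E_j$ be the event that $y_ix_{ij}\ge B$ for all $i\in I$ and that
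$$\sum_{i\notin I}e^{-a_i+\|V_i^t\|+2|x_{ij}|}\le1/4 .$$
Condition on $\mathcal F$ and assume (7). The last sum has mean at most $C\ell e^{-B/2}\to0$, and the two requirements are independent. Hence, for large $n$,
$$P(\mathcal E_j\mid\mathcal F)\ge\tfrac12e^{-B^2|I|}\ge\tfrac12\exp(-\ell^{1-\delta/2}).$$
The $p-d$ events $\mathcal E_j$ are conditionally independent, so one of them occurs with probability tending to one.

For such a $j$, consider the region $n/N\le R\le2n/N$, $\|h\|\le1$, $1\le\beta_j\le2$. Its prior mass is at least $c(n/N)^{-\theta}$. On it,
$$1-L\le\sum_ie^{-y_i\eta_i}\le\ell e^{-B}+\tfrac14\le\tfrac12 .$$
Thus $m_{t\cup\{j\}}\ge cn^{-\theta}\ell^{(1-4\delta)\theta}$. Since $\delta$ is arbitrary and $\theta>0$, both claims follow.

*Part 3.* Fix $\delta>0$. Apply Lemma 3(a) with the second moment, together with $w_s\le w_0$. This gives
$$P\Big(\max_{k\ne t}\frac{\pi(k)}{\pi(t)}Z_k>\delta n^{-\theta}w_0\Big)\le\frac C{\delta^2}\sum_{s=1}^{K-d}\frac{\omega_s^2}{\binom{p-d}s}.$$
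Each term tends to zero and is at most $(s+1)^{2d}2^{-s}$, so the sum tends to zero. Since $Z_t\asymp_Pn^{-\theta}w_0$, the true model is the mode with probability tending to one. ∎
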